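# Learning Linear Causal Predictors under Brownian Concept Drift: The Minimax Rate for Every Training Window

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal mechanism of a label changes over time, partial invariance suggests training on a recent window in which the mechanism is nearly constant. We determine the cost of restricting training to a window in a linear model with unknown mixing of causal and spurious features. The number of causal features is known. Their weights and the logarithm of the noise variance follow nondegenerate Brownian motions. The covariate and spurious mechanisms follow any bounded, well-conditioned Itô process that has bounded coefficients and is independent of these motions. One example, with bounded eighth moments, is observed at each of $n$ equally spaced times in $[0,1]$.

In fixed dimension, the minimax error for the current causal predictor from the last $N$ examples has order $\min\{1,n^{1/4}/\sqrt N\}$. Thus no method is uniformly consistent on windows where the drift stays below the sampling error. With the whole stream the rate is $n^{-1/4}$, the same as for an oracle that knows the causal features. A polynomial-time spectral estimator attains the rate for every $N$, with constants polynomial in the dimension. It needs no invariant feature and no diversity in the spurious mechanism.

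## 1 Introduction

Invariant Causal Prediction (Peters, Bühlmann, and Meinshausen 2016) and Invariant Risk Minimization (IRM; Arjovsky et al. 2019) recognize causal features by the stability of their relationship with the label. Under *concept drift* that relationship changes too, so stability no longer separates causal features from spurious ones.

Choraria et al. (2023) responded with *partial invariance* (P-IRM), which imposes invariance only on environments close to a reference. In their housing and language experiments, these are the most recent years. They describe a trade-off: a longer window supplies more environments, but fewer features stay invariant in it. They leave open how the training domains should be selected in general.

A more basic question lies behind this one. Suppose that every mechanism moves all the time, and that causal and spurious relationships move at comparable speeds. Can the causal predictor still be learned, and how much history does it take?

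We answer this for a linear model with unknown mixing, in which the label mechanism drifts as a Brownian motion independently of the other mechanisms (Assumptions 1–3). In fixed dimension, the optimal errors have the following orders.

| Training data | Causal features known | Causal features unknown |
|---|---|---|
| last $\sqrt n$ examples | $n^{-1/4}$ | $1$ |
| last $N$ examples, $\sqrt n\le N\le n$ | $n^{-1/4}$ | $n^{1/4}/\sqrt N$ |
| all $n$ examples | $n^{-1/4}$ | $n^{-1/4}$ |

A window of about $\sqrt n$ examples is the longest in which the weights are constant up to sampling error. It suffices for fitting the weights, but not for finding the features. Older examples have the wrong weights, yet up to constants each is as informative about the features as a recent one.

The information lies in the *changes* of the distribution. After whitening, their covariance is an operator on quadratic forms, and some of its eigenvectors factor as

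$$(\text{causal residual})\times(\text{causal feature}).$$

We show that independent spurious drift is unlikely to hide these eigenvectors, that they can be recognized from data, and that they can be pooled over time although the residual keeps moving.

Section 2 reviews earlier work, Section 3 presents the results and the estimator, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Related Work

Guarantees for linear IRM assume an invariant mechanism and sufficiently diverse environments (Arjovsky et al. 2019; Rosenfeld, Ravikumar, and Risteski 2021). Choraria et al. (2023) impose these conditions within a partition found by an oracle. Pfister, Bühlmann, and Peters (2019) use time order in place of environment labels, but keep the causal mechanism fixed. Lazzaretto, Peters, and Pfister (2024) split a time-varying regression into invariant and varying parts. Du and Xiang (2023) and Goddard and Xiang (2026) let the label mechanism change and exploit other relations that stay invariant. In our model no relation need be invariant. Gu et al. (2025) show that deciding whether a nontrivial invariant subset of variables exists is NP-hard in the worst case.

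Inferring causal structure from independently changing mechanisms is an established idea (Ghassami et al. 2018; Huang et al. 2020; Guo et al. 2023; Reizinger et al. 2025). Karlsson and Krijthe (2025) use it to detect confounding. The closest model that we know is that of Huang et al. (2019), who prove identifiability of a graph on observed variables with randomly varying coefficients. Random-walk coefficients and log-variances are also standard in econometrics (Primiceri 2005). Our contribution is the optimal rate, attained efficiently and uniformly over the other mechanisms, when the causal features are latent.

Work on learning under drift usually tracks the current risk minimizer (Helmbold and Long 1994; Brock and Nagler 2026), which here would use the spurious features.

We borrow several tools. Our covariance estimate is a form of pre-averaging (Jacod et al. 2009). The exponent $1/4$ is familiar from estimating volatility under noise (Gloter and Jacod 2001). Aït-Sahalia and Xiu (2019) study principal components of quadratic covariation. Our eigenvalue separation argument follows the monotonicity idea of Wegner (1981).

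## 3 Theory

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Fix dimensions $1\le c<d$, a bound $L\ge4$ and a failure probability $\delta\in(0,1)$, and put $\Lambda=dL/\delta$. The relation $A\lesssim B$ means $A\le\Lambda^CB$ for an absolute constant $C$. All projectors are orthogonal.

### 3.1 Model

Environments are indexed by $t\in[0,1]$. The causal features $Z\in\mathbb R^c$, label $Y\in\mathbb R$, spurious features $V\in\mathbb R^{d-c}$ and input $X\in\mathbb R^d$ satisfy

$$Y=w_t^\top Z+\varepsilon,\qquad V=a_tY+B_tZ+\xi,\qquad X=S(Z,V).\tag{1}$$

Here $(Z,\varepsilon,\xi)$ has second-moment matrix $\operatorname{diag}(G_t,\sigma_t^2,\Psi_t)$. The unknown matrix $S$ is fixed and has singular values in $[1/L,L]$. Let $M_t$ be the second-moment matrix of $(X,Y)$.

The *causal predictor* is the vector $\theta_t$ with $\theta_t^\top X=w_t^\top Z$. Let $U\subset\mathbb R^d$ be the space of vectors $u$ for which $u^\top X$ is a linear function of $Z$, and let $\Pi_*$ be the projector onto $U$.

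**Assumption 1 (Concept drift).** For independent standard Brownian motions $\beta$ and $\beta'$,

$$w_t=w_0+K^{1/2}\beta_t,\qquad \log\sigma_t^2=\log\sigma_0^2+\nu\beta'_t.$$

The parameters are unknown, with $|w_0|\le L$ and $\nu\in[1/L,1]$. Both $\sigma_0^2$ and the eigenvalues of $K$ lie in $[1/L,L]$.

**Assumption 2 (Other drift).** The process $\zeta_t=(G_t,a_t,B_t,\Psi_t)$ is an Itô process on a filtration independent of $(\beta,\beta')$. Its drift and diffusion coefficients have norm at most $L$. At all times $|a_t|,\|B_t\|\le L$, and the eigenvalues of $G_t$ and $\Psi_t$ lie in $[1/L,L]$.

**Assumption 3 (Sampling).** Given these processes, the examples $(X_i,Y_i)$, $1\le i\le n$, are independent. Example $i$ has second-moment matrix $M_{i/n}$ and satisfies $\mathbb E|(X_i,Y_i)|^8\le(L\operatorname{tr}M_{i/n})^4$.

**Remark 1.** The components of $\zeta$ may depend on each other arbitrarily, and their volatility need not be continuous in time. They may move faster than $w_t$. They may also be constant, in which case the spurious mechanism is more stable than the causal one.

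### 3.2 The Cost of Partitioning in Time

A *window-$N$ estimator* is any possibly randomized function of the last $N$ examples. It may know $n,c,d,L$ and $\delta$. P-IRM trained on a recent partition is one example. Define

$$\epsilon(n,N)=\min\{1,\ n^{1/4}/\sqrt N\}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $1\le N\le n$ there is a window-$N$ estimator such that, under Assumptions 1–3,*

$$\mathbb P\big(|\hat\theta-\theta_1|\le(dL/\delta)^C\,\epsilon(n,N)\big)\ge1-\delta.$$

*It uses $\operatorname{poly}(n,d)$ arithmetic operations and symmetric eigendecompositions of size $O(d^2)$.*

**Theorem 2.** *For all $1\le c<d$ there are $L_0,\kappa>0$, depending only on $d$, such that the following hold for $L\ge L_0$ and $1\le N\le n$.*

*(a) For every window-$N$ estimator, some model satisfying Assumptions 1–3, with Gaussian examples, has*

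$$\mathbb P\big(|\hat\theta-\theta_1|\ge\kappa\,\epsilon(n,N)\big)\ge1/4.$$

*(b) For estimators that know $S$ and use all $n$ examples, the same holds with $n^{-1/4}$ in place of $\epsilon(n,N)$.*

Together, the theorems show that $\epsilon(n,N)$ is the minimax rate for fixed $d$, $L\ge L_0$ and $\delta<1/4$. The rate in (b) is attained by least squares on the true features over the last $O(\sqrt n)$ examples.

Over $N$ examples the weights move by order $\sqrt{N/n}$, while the sampling error has order $1/\sqrt N$. Partial invariance therefore holds up to sampling error when $N=O(\sqrt n)$, and Theorem 2 excludes uniform consistency throughout this range. Matching the oracle requires a constant fraction of the whole stream.

### 3.3 The Drift Operator

Let $M\succ0$ be a second-moment matrix for $(x,y)$, with $x$-block $\Sigma$, and let $\Pi$ be a projector of rank $c$. Write $\theta(M,\Pi)$ for the least-squares coefficient of $y$ on $x$, constrained to the range of $\Pi$. We whiten in the causal order proposed by $\Pi$:

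- Put $\tilde z=(\Pi\Sigma\Pi+I-\Pi)^{-1/2}\Pi x$.
- Let $\tilde r$ be $y-\theta(M,\Pi)^\top x$, scaled to have second moment one.
- Let $v'$ be the residual of $(I-\Pi)x$ after regression on $(\Pi x,y)$. Put $\tilde v=(\mathbb E[v'v'^\top]+\Pi)^{-1/2}v'$.

The linear map $W(M,\Pi):(x,y)\mapsto(\tilde z+\tilde v,\tilde r)$ satisfies $WMW^\top=I$.

Let $W_t=W(M_t,\Pi_*)$, and let $dA_t$ be the martingale part of $W_t\,dM_t\,W_t^\top$. The *drift operator* $Q_t$ is its covariance rate, defined by $d[A,A]_t=Q_t\,dt$. It is a positive semidefinite operator on symmetric matrices of order $d+1$. With $e$ the last coordinate vector, define

$$D(\Pi)=\{ue^\top+eu^\top:u\in\operatorname{range}\Pi\},\qquad D=D(\Pi_*).$$

We read a symmetric matrix $s$ as the quadratic form in $(x,y)$ with matrix $W^\top sW$. At time $t$, the space $D$ then consists of the products $(y-\theta_t^\top x)(u^\top x)$ with $u\in U$.

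**Example 1.** Take $c=1$, $d=2$, $S=I$ and $G=a=\Psi=1$. Let $w$ and $B$ be independent standard Brownian motions, and consider times before $|B|$ reaches $L$. The forms

$$(y-wz)z,\qquad(v-y-Bz)z,\qquad(y-wz)^2$$

are eigenvectors of $Q_t$, with eigenvalues $2/\sigma_t^2$, $2$ and $\nu^2$. The first reveals the causal predictor. The second is also a product, so factoring alone does not identify the right one. Moreover, their eigenvalues coincide when $\sigma_t=1$. Their difference is then an eigenvector too, and it is divisible by the residual of the spurious least-squares predictor $(v+(w-B)z)/2$. An estimator must deal with both difficulties.

### 3.4 The Estimator

Put $m=2\lceil\sqrt n\rceil$ and $h=m/n$. A *window* consists of $J$ consecutive blocks of $2m$ examples and has duration $\ell=2Jh$. Write $P_i=(X_i,Y_i)(X_i,Y_i)^\top$. If block $j$ starts just after index $i_j$, define

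$$\Delta_j^k=\frac2m\sum_{\substack{1\le i\le m\\ i\equiv k\ (\mathrm{mod}\ 2)}}(P_{i_j+m+i}-P_{i_j+i}),\qquad k=1,2.$$

These two estimates of the local change use disjoint examples.

Let $\mathcal K=\{M:R^{-1}I\preceq M\preceq RI\}$, where $R=\Lambda^{C_0}$ for a large absolute constant $C_0$. Let $\hat M_j$ be the average of $P_i$ over block $j$, projected onto $\mathcal K$. With $\hat W_j=W(\hat M_j,\Pi)$, set

$$\hat Q(\Pi)=\frac1{Jh}\sum_{j=1}^J\operatorname{sym}\big[(\hat W_j\Delta_j^1\hat W_j^\top)\otimes(\hat W_j\Delta_j^2\hat W_j^\top)\big].\tag{2}$$

Here $\operatorname{sym}$ denotes the symmetric part.

Given the processes, $\Delta_j^k$ has mean $\int\omega_j^k(t)\,dM_t$. The function $\omega_j^k$ is the average of the indicators of the intervals $((i_j+i)/n,(i_j+m+i)/n]$ occurring in its sum. Odd and even indices in $\{1,\dots,m\}$ are at average distance at most $m/2$, so $h/2\le\int\omega_j^1\omega_j^2\le h$. The target of (2) is

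$$\bar Q=\frac1{Jh}\sum_j\int\omega_j^1\omega_j^2\,Q_t\,dt.$$

In the four lemmas below, Assumptions 1–3 hold and the window is a fixed one inside $[1/2,1]$, ending at time $t$. Write $\hat M=\hat M_J$. Each conclusion holds with probability $1-O(\delta)$.

**Lemma 1 (Separation).** *The operator $\bar Q$ preserves $D$ and has $ee^\top$ as an eigenvector. Moreover $\|\bar Q\|\lesssim1$, and its spectra on $D$ and $D^\perp$ are at distance $\gtrsim1$.*

The spectral gap is thus a consequence of the model, whatever the process $\zeta$.

**Lemma 2 (Estimation).** *We have $\|\hat M-M_t\|\lesssim n^{-1/4}$. Simultaneously for all rank-$c$ projectors $\Pi$,*

$$\|\hat Q(\Pi)-\mathcal T\bar Q\mathcal T^{-1}\|\lesssim J^{-1/2}+\sqrt\ell\,\|\Pi-\Pi_*\|,$$

*where $\mathcal Ts=TsT^\top$ and $T=W(\hat M,\Pi)W(\hat M,\Pi_*)^{-1}$ is orthogonal.*

The second term is the bias from pooling over a drifting window. It is proportional to the error in the features, so iteration can remove it.

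We use two routines. Each computes an orthonormal eigenbasis $(s_j)$ of $\hat Q(\Pi)$ and reads its members, through $W(\hat M,\Pi)$, as forms

$$s_j=\alpha_jy^2+y\,u_j^\top x+x^\top F_jx.$$

Quadratic forms inherit the Frobenius inner product through this identification. Linear forms have the inner product given by $\hat M$.

**Select.** Use any rank-$c$ projector $\Pi$. For each $j$, find a minimizer of $\|F_j+\operatorname{sym}(\theta u_j^\top)\|$ over $\theta$, and project it onto the ball of radius $R^2$. Among these candidates, return one with the least score

$$\mathcal S(\theta)=|\langle r,f\rangle|+\min_{\lambda\in\mathbb R}\|\hat Qr^2-\lambda r^2\|+\sum_j|\langle rf,s_j\rangle|\,\big\|s_j|_{y=f}\big\|.\tag{3}$$

Here $f=\theta^\top x$, $r=y-f$, and $s_j|_{y=f}$ is obtained by substituting $f$ for $y$.

**Refine$(\Pi)$.** Take the $c$ eigenvectors with the largest projections onto $D(\Pi)$. Return the projector onto the span of their vectors $u_j$.

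**Lemma 3 (Selection).** *Select returns a vector within distance $\lesssim J^{-1/2}+\sqrt\ell$ of $\theta_t$.*

**Lemma 4 (Contraction).** *There is an absolute constant $C_*$ such that, simultaneously for all rank-$c$ projectors with $\|\Pi-\Pi_*\|+J^{-1/2}\le\Lambda^{-C_*}$, Refine returns a rank-$c$ projector $\Pi^+$ satisfying*

$$\|\Pi^+-\Pi_*\|\le\Lambda^{C_*}\big(J^{-1/2}+\sqrt\ell\,\|\Pi-\Pi_*\|\big).$$

Lemma 3 alone exhibits a bias–variance trade-off, with best bound $n^{-1/8}$. To get past it, we run Select on $c+1$ short subwindows and use the differences of the outputs as initial features. We then iterate Refine on the long window and fit the weights on its last block.

## 4 Discussion

In this model, features and weights should be learned on different time scales. Recent examples determine the weights. The features are determined by the changes accumulated over a long history, most of which violates invariance.

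The results concern linear mixing, a known number of causal features, and Brownian drift of both the weights and the log noise variance. Independence in Assumption 2 is a substantive restriction. It is natural when spurious features are effects of the label, and can fail when they share a hidden cause with it. The rate is sharp in $n$ and $N$, but we have not determined the optimal dependence on $d$, $L$ or $\delta$. We report no experiments. Nonlinear mixing and smoother drift remain open.

## Appendix: Proofs

### A.1 Preliminaries

**Coordinates.** Choose an orthogonal matrix $O$ whose first $c$ columns span $U$. Then $O^\top S$ is block lower triangular, and its diagonal blocks have singular values in $[1/L,L]$. Rename the two blocks of $O^\top X$ as $(Z,V)$. This preserves (1) and the assumptions, with $L$ replaced by $(dL)^{O(1)}$. The routines commute with rotations of $X$, so in Sections A.1–A.6 we take $S=I$.

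**Moments.** For fixed $p$, the suprema over time of $|w_t|$ and $\sigma_t^{\pm2}$ have $L^p$ norms at most $C_p(dL)^{O(1)}$. This uses $\nu\le1$. The matrices $M_t^{\pm1}$ and $W_t$, and their Itô coefficients, are bounded by fixed polynomials in these quantities and $dL$. For $C_0$ large, the event

$$\mathcal G=\{M_t\in\mathcal K\text{ for all }t\}$$

therefore has probability at least $1-\delta$. The Burkholder–Davis–Gundy (BDG) inequality gives

$$\|M_t-M_{t'}\|_{L^p}+\|W_t-W_{t'}\|_{L^p}\lesssim|t-t'|^{1/2}.\tag{4}$$

**Smoothness.** The maps $W$, $W^{-1}$ and $\theta$ are built from a fixed number of matrix sums, products, inverses and square roots. For $M\in\mathcal K$, the matrices being inverted are compressions or Schur complements of $M$, padded by an identity, so their spectra lie in $[1/R,R]$. Hence the first two derivatives of these maps in $(M,\Pi)$ are $\lesssim1$. Also $|\theta(M,\Pi)|\le R^2$.

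Put $T(M,\Pi)=W(M,\Pi)W(M,\Pi_*)^{-1}$. It is orthogonal because both maps whiten $M$, and $T(M,\Pi_*)=I$. Integrate its derivatives along a segment in $\mathcal K$ and a shortest Grassmannian geodesic from $\Pi_*$ to $\Pi$. For $M,M'\in\mathcal K$ this gives

$$\begin{aligned}\|T(M,\Pi)-I\|&\lesssim\|\Pi-\Pi_*\|,\\ \|T(M,\Pi)-T(M',\Pi)\|&\lesssim\|M-M'\|\,\|\Pi-\Pi_*\|.\end{aligned}\tag{5}$$

**Approximate eigenvectors.** Suppose a self-adjoint operator $Q$ preserves a subspace $E$, and its spectra on $E$ and $E^\perp$ are at distance $g$. Every real $\lambda$ is at distance at least $g/2$ from one of the two spectra. Thus

$$\min\{\operatorname{dist}(s,E),\operatorname{dist}(s,E^\perp)\}\le2\|Qs-\lambda s\|/g.\tag{6}$$

### A.2 Proof of Lemma 1

Let $H_t$ map $(z,y,v)$ to $(z,\ y-w_t^\top z,\ v-a_ty-B_tz)$. In this coordinate order, $HMH^\top=\operatorname{diag}(G,\sigma^2,\Psi)$. Martingale parts obey the ordinary chain rule, and $-dH\,H^{-1}$ maps $(z,\varepsilon,\xi)$ to

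$$\big(0,\ dw^\top z,\ da\,(w^\top z+\varepsilon)+dB\,z\big).$$

Differentiate the identity and whiten. With every differential denoting its martingale part, the blocks of $dA$ are

$$\begin{aligned}dA_{Z\varepsilon}&=\sigma^{-1}G^{1/2}dw,&dA_{\varepsilon\varepsilon}&=d\log\sigma^2,\\ dA_{ZZ}&=G^{-1/2}dG\,G^{-1/2},&dA_{\xi\xi}&=\Psi^{-1/2}d\Psi\,\Psi^{-1/2},\\ dA_{\xi Z}&=\Psi^{-1/2}(da\,w^\top+dB)G^{1/2},&dA_{\xi\varepsilon}&=\sigma\Psi^{-1/2}da.\end{aligned}\tag{7}$$

The first block is the component in $D$ and is driven by $\beta$. The second is the component along $ee^\top$ and is driven by $\beta'$. The other four are driven by $\zeta$. By independence, $Q_t$ is block diagonal with respect to these three fixed subspaces, and so is $\bar Q$.

On $D$, the operator $Q_t$ has matrix $2\sigma_t^{-2}G_t^{1/2}KG_t^{1/2}$. On $\mathcal G$, therefore, $\|\bar Q\|\lesssim1$ and the eigenvalues of $\bar Q|_D$ are $\gtrsim1$.

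Let $t_0\ge1/2$ be the start of the window and put $\lambda=\sigma_{t_0}^2$. Condition on $w$, the filtration of $\zeta$, and the increments of $\beta'$ after $t_0$. This fixes $\sigma_t/\sigma_{t_0}$ throughout the window. The variable $\log\lambda$ remains Gaussian, with density at most $L$.

By (7), the eigenvalues of $\bar Q|_D$ are $\mu_i/\lambda$, for fixed $\mu_i>0$. On $D^\perp$ we have $\bar Q=E_\lambda Q'E_\lambda$. Here $Q'\succeq0$ is fixed, and $E_\lambda$ multiplies the $\xi\varepsilon$ block by $\sqrt\lambda$ and leaves the other blocks unchanged. The ordered eigenvalues $\gamma_j(\lambda)$ of this operator equal those of $Q'^{1/2}E_\lambda^2Q'^{1/2}$, so they are nondecreasing in $\lambda$.

For each pair $(i,j)$, the values of $\log\lambda$ satisfying

$$|\log(\mu_i/\lambda)-\log\gamma_j(\lambda)|\le b$$

thus form a set of diameter at most $2b$. There are at most $4d^3$ pairs. Take $b=\delta/(8d^3L)$. With probability at least $1-\delta$, none of these inequalities holds. In that case $|\mu_i/\lambda-\gamma_j|\ge b\mu_i/(2\lambda)$ for every pair, which is $\gtrsim1$ on $\mathcal G$. ∎

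### A.3 Proof of Lemma 2

Let $t_j=i_j/n$, and let $\tilde M_j$ be the block average before projection. Assumption 3, the fourth-moment bound for independent sums, (4), and $1/m\le h$ give

$$\|\tilde M_j-M_{t_j}\|_{L^4}+\|\Delta_j^k\|_{L^4}\lesssim\sqrt h.\tag{8}$$

The same bounds hold after multiplication by any fixed power of $\|W_{t_j}\|$: first condition on the processes, then apply Hölder's inequality. Projection onto the convex set $\mathcal K$ is nonexpansive. On $\mathcal G$, the first claim now follows from (4), (8) and Markov's inequality.

We next compare $\hat Q(\Pi_*)$ with $\bar Q$ through four replacements in (2).

1. Replace $\hat W_j$ by $W_{t_j}$. On $\mathcal G$, the change is
$$\lesssim\frac1{Jh}\sum_j\|\tilde M_j-M_{t_j}\|\,\|\Delta_j^1\|\,\|\Delta_j^2\|.$$
By (8), this bound has expectation $\lesssim\sqrt h$.

2. Replace $\Delta_j^k$ by $\bar\Delta_j^k=\int\omega_j^k\,dM$. Given the processes, $\Delta_j^1$ and $\Delta_j^2$ are independent, so the changes in the summands are centered. They are also conditionally independent across blocks, and each has $L^2$ norm $\lesssim h$. The total change has $L^2$ norm $\lesssim J^{-1/2}$.

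3. Replace $W_{t_j}\bar\Delta_j^kW_{t_j}^\top$ by $I_j^k=\int\omega_j^k\,dA$. Their difference has $L^2$ norm $\lesssim h$. Indeed, the finite-variation part of $M$ contributes $\lesssim h$, and so does replacing $W_{t_j}$ by $W_t$, by (4) and BDG. Since $\|I_j^k\|_{L^4}\lesssim\sqrt h$, the total change has $L^1$ norm $\lesssim\sqrt h$.

4. Replace $I_j^1\otimes I_j^2$ by $\int\omega_j^1\omega_j^2Q_t\,dt$. By Itô's formula, the differences form a martingale difference sequence. Each has $L^2$ norm $\lesssim h$, so the total change has $L^2$ norm $\lesssim J^{-1/2}$.

Since $Jh\le1$, Markov's inequality gives $\|\hat Q(\Pi_*)-\bar Q\|\lesssim J^{-1/2}$ with probability $1-O(\delta)$.

For general $\Pi$, we have $W(\hat M_j,\Pi)=T(\hat M_j,\Pi)W(\hat M_j,\Pi_*)$. Replacing each $T(\hat M_j,\Pi)$ by $T(\hat M_J,\Pi)$ and using (5) gives

$$\|\hat Q(\Pi)-\mathcal T\hat Q(\Pi_*)\mathcal T^{-1}\|\lesssim\|\Pi-\Pi_*\|\cdot\frac1{Jh}\sum_j\|\tilde M_j-\tilde M_J\|\,\|\Delta_j^1\|\,\|\Delta_j^2\|.$$

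The last factor does not depend on $\Pi$. By (4) and (8), its expectation is $\lesssim\sqrt\ell$. One more use of Markov's inequality proves the claim for all $\Pi$ at once. ∎

### A.4 Proof of Lemma 3

Work on $\mathcal G$ and the events of Lemmas 1 and 2. Since $w_t$ is Gaussian with covariance $tK$ and $t\ge1/2$, we may also assume $|\theta_t|\gtrsim1$, at a cost of probability $\delta$.

Put $\eta=J^{-1/2}+\sqrt\ell$. All candidates and $\theta_t$ lie in the ball of radius $R^2$. The claim is therefore immediate unless $\eta\le\Lambda^{-C}$, with $C$ as large an absolute constant as we need. Assume this from now on.

Set

$$\theta^\circ=\theta(\hat M,\Pi_*),\qquad f_0=\theta^{\circ\top}x,\qquad r_0=y-f_0.$$

Then $|\theta^\circ-\theta_t|\lesssim n^{-1/4}\le\eta$, so $\|f_0\|\gtrsim1$. Because $\hat M\in\mathcal K$, our norms on forms are equivalent to coefficient norms up to factors $\lesssim1$.

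We have $T^\top W(\hat M,\Pi)=W(\hat M,\Pi_*)$. Read as a space of forms, $\mathcal TD$ is therefore exactly

$$E=\{r_0\cdot u^\top x:u\in U\}.$$

The operator $Q=\mathcal T\bar Q\mathcal T^{-1}$ preserves $E$ with spectral gap $\gtrsim1$, has $r_0^2$ as an eigenvector, and satisfies $\|\hat Q-Q\|\lesssim\eta$. By (6), each $s_j$ lies within $\lesssim\eta$ of $E$ or of $E^\perp$. Call it *causal* in the first case. Writing $P_E$ for projection onto $E$, we have $\sum_j\|P_Es_j\|^2=c$. Hence exactly $c$ eigenvectors are causal.

**Some candidate has a small score.** At $\theta^\circ$, the first term of (3) is zero and the second is $\lesssim\eta$. Substituting $y=f_0$ annihilates $E$, and $r_0f_0\in E$. Thus every summand in the third term has a factor $\lesssim\eta$, and $\mathcal S(\theta^\circ)\lesssim\eta$.

For a causal $s_j$, we have $|u_j|\gtrsim1$ and $\|F_j+\operatorname{sym}(\theta^\circ u_j^\top)\|\lesssim\eta$. Since

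$$\|\operatorname{sym}(vu^\top)\|\ge|v|\,|u|/\sqrt2,\tag{9}$$

its candidate is within $\lesssim\eta$ of $\theta^\circ$. On the ball, $\|r^2\|\ge1/R$, and $\|\hat Q\|\lesssim1$, so the score has Lipschitz constant $\lesssim1$. The selected candidate therefore has score $\lesssim\eta$.

**A small score implies accuracy.** Let $\theta$ be the selected candidate, with prediction $f$ and residual $r$. Decompose orthogonally

$$r=z+\tau r_0+v,$$

where $z\in\{u^\top x:u\in U\}$ and $v$ is orthogonal to that space and to $r_0$. Expanding products, and using $y=f_0+r_0$ and $rf=ry-r^2$, gives

$$P_E(r^2)=2\tau r_0z,\qquad P_E(rf)=r_0(z+\tau f_0)-2\tau r_0z.\tag{10}$$

The second term of the score and (6) put $r^2$ within $\lesssim\eta$ of $E$ or $E^\perp$. Its coefficient of $y^2$ is one, whereas forms in $E$ have no such term. It is therefore close to $E^\perp$, so

$$|\tau|\,\|z\|\lesssim\eta.$$

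The first term of the score gives

$$\langle z,f_0\rangle+\tau\|r_0\|^2=\langle r,y\rangle=\|r\|^2+\langle r,f\rangle\ge1/(2R).$$

Thus one of $|\tau|$ and $\|z\|$ is $\gtrsim1$, and the other is $\lesssim\eta$. Since $\|f_0\|\gtrsim1$, equation (10) yields $\|P_E(rf)\|\gtrsim1$ in either case.

On the other hand,

$$\|P_E(rf)\|\le\sum_j|\langle rf,s_j\rangle|\,\|P_Es_j\|,$$

and the noncausal eigenvectors contribute $\lesssim\eta$. Some causal $s_j$ therefore has $|\langle rf,s_j\rangle|\gtrsim1$. The third term of the score forces $\|s_j|_{y=f}\|\lesssim\eta$.

This $s_j$ is within $\lesssim\eta$ of a form $r_0\cdot u^\top x$ with $|u|\gtrsim1$. Substituting $y=f$ in that form gives $((\theta-\theta^\circ)^\top x)(u^\top x)$. By (9), $|\theta-\theta^\circ|\lesssim\eta$. ∎

### A.5 Proof of Lemma 4

Work on the events of Lemmas 1 and 2. Put $\rho=\|\Pi-\Pi_*\|$ and $\eta=J^{-1/2}+\sqrt\ell\,\rho$. For $C_*$ large, the argument in A.4 shows that exactly $c$ eigenvectors lie within $\lesssim\eta$ of $\mathcal TD$, and the others lie equally close to its orthogonal complement.

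By (5), the projectors onto $\mathcal TD$ and $D(\Pi)$ differ by $\lesssim\rho$. Refine therefore selects exactly those $c$ eigenvectors.

Consider the linear map that sends a quadratic form to the vector $u$ in its term $y\,u^\top x$. It has norm $\lesssim1$. It maps $\mathcal TD$ bijectively onto $U$, with inverse of norm $\lesssim1$. The projections of the selected eigenvectors onto $\mathcal TD$ are nearly orthonormal.

Consequently, the matrix whose columns are the selected $u_j$ is within $\lesssim\eta$ of a matrix with column space $U$ and least singular value $\gtrsim1$. It has rank $c$, and the projector onto its column space is within $\lesssim\eta$ of $\Pi_*$. ∎

### A.6 Proof of Theorem 1

It suffices to obtain failure probability $O(d\delta)$ and then rescale $\delta$. Every output below has norm at most $R^2$, so on $\mathcal G$ its error is $\lesssim1$. It remains to prove the bound $\lesssim n^{1/4}/\sqrt N$. If any computed span has dimension less than $c$, the estimator outputs zero.

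Let $\ell_0=\Lambda^{-2C_*}/4$. Use as many whole blocks, ending at time 1, as fit in the last $\min\{N,\ell_0n\}$ examples. If none fits, then $n^{1/4}/\sqrt N\gtrsim1$ and we output zero. Otherwise the window lies in $[1/2,1]$, has $\ell\le\ell_0$, and satisfies

$$n^{-1/4}\ell^{-1/2}\le J^{-1/2}\le3n^{-1/4}\ell^{-1/2}\lesssim n^{1/4}/\sqrt N.$$

Let $C_1$ be a large absolute constant, chosen after the constants in Lemmas 1–4.

**Short windows.** If $\ell\le\Lambda^{C_1}n^{-1/4}$, then $\sqrt\ell\le\Lambda^{C_1}J^{-1/2}$. Output the result of Select. Lemma 3 gives the required bound.

**Long windows.** Suppose $\ell>\Lambda^{C_1}n^{-1/4}$. Choose $c+1$ subwindows of $\lceil n^{1/4}\rceil$ blocks each, with endpoints $\tau_0<\dots<\tau_c$ spaced at least $\ell/(4c)$ apart. There is room for them when $C_1$ is large. By Lemma 3 and a union bound, Select estimates every $\theta_{\tau_k}$ with error $\lesssim n^{-1/8}$.

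The differences $\theta_{\tau_k}-\theta_{\tau_{k-1}}$ are independent Gaussian vectors in $U$, with covariances $(\tau_k-\tau_{k-1})K$. If a $c\times c$ matrix has least singular value at most $b$, then one of its columns is within $\sqrt c\,b$ of the span of the others. For a standard Gaussian matrix, this has probability at most $c^{3/2}b$. Thus, with probability $1-\delta$, the matrix of differences has least singular value $\gtrsim\sqrt\ell$.

Let $\Pi_0$ project onto the span of the estimated differences. For $C_1$ large it has rank $c$, and

$$\|\Pi_0-\Pi_*\|+J^{-1/2}\lesssim n^{-1/8}/\sqrt\ell\le\Lambda^{-C_1/2}.$$

The implicit exponent here does not depend on $C_1$. We can therefore fix $C_1$ so that

$$\|\Pi_0-\Pi_*\|+3\Lambda^{C_*}J^{-1/2}\le\Lambda^{-C_*}.$$

Iterate $\Pi_{k+1}=\text{Refine}(\Pi_k)$ on the long window. Lemma 4 holds for all projectors at once, so reusing the data is valid. Its hypothesis persists by induction, and $\ell\le\ell_0$ gives

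$$\|\Pi_{k+1}-\Pi_*\|\le\tfrac12\|\Pi_k-\Pi_*\|+\Lambda^{C_*}J^{-1/2}.$$

After $\lceil\log_2n\rceil$ steps we have a projector $\hat\Pi$ with error $\lesssim J^{-1/2}$. Output $\hat\theta=\theta(\hat M,\hat\Pi)$. Since $\theta_1=\theta(M_1,\Pi_*)$, smoothness and Lemma 2 give

$$|\hat\theta-\theta_1|\lesssim n^{-1/4}+J^{-1/2}\lesssim n^{1/4}/\sqrt N.$$

The estimator forms and diagonalizes (2) at most $O(d+\log n)$ times, which proves the operation count. ∎

### A.7 Proof of Theorem 2

In this section constants depend only on $d$. Examples are centered Gaussian given the processes.

**Two models.** Collect the parameters into a Euclidean vector $p=(w,\log\sigma^2,G,a,B,\Psi)$. Let $p^\circ=(e_1,0,I,e_1,0,I)$, and let $\mathcal B_r$ be the ball of radius $r$ about $p^\circ$. Let $S_\phi$ rotate by angle $\phi$ in the plane of the first causal and first spurious coordinates. Write $\mathcal M_\phi(p)$ for the resulting second-moment matrix of $(X,Y)$.

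By successive regression, $\mathcal M_\phi$ is a diffeomorphism from $\{G,\Psi\succ0\}$ onto the positive definite cone. The map $\mathcal M_\phi^{-1}\circ\mathcal M_0$ is smooth in $(\phi,p)$ and is the identity at $\phi=0$. A smooth cutoff therefore gives a globally defined map

$$\chi(p)=p+\phi\,g_\phi(p)$$

such that $\mathcal M_\phi\circ\chi=\mathcal M_0$ on $\mathcal B_{1/4}$. The function $g=g_\phi$ and its first two derivatives are bounded uniformly over $0<\phi\le1$.

Let $b_t$ be a standard Brownian motion in parameter space. Fix $\nu\in(0,1]$ so that $\sup_t|\nu b_t|\le1/4$ with probability at least $0.99$. Consider

$$\mathsf H_0:\ S=I,\quad p_t=p^\circ+\nu b_t;\qquad\qquad \mathsf H_1:\ S=S_\phi,\quad p_t=\chi(p^\circ)+\nu b_t.$$

In both models, stop $\zeta$ when its own distance from the $\zeta$-component of $p^\circ$ reaches $1/2$. For small $\phi$ and large $L_0$, both satisfy Assumptions 1–3.

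Stopping changes each law by at most $0.01$ in total variation. We calculate with the unstopped processes, assigning an arbitrary example distribution to invalid parameters.

**A coupling.** Put $\ell=N/n$, $t_0=1-\ell$ and $\lambda=\sqrt n$. Let $p$ follow $\mathsf H_0$. On $[t_0,1]$, define

$$p'_{t_0}=\chi(p_{t_0}),\qquad dp'_t=\nu\,db_t+\lambda\big(\chi(p_t)-p'_t\big)\,dt.$$

The discrepancy $q_t=\chi(p_t)-p'_t$ is

$$q_t=\phi\int_{t_0}^te^{-\lambda(t-u)}\,dg(p_u).$$

Integration by parts gives $|q_t|\le C\phi$. Itô's formula and isometry give

$$\mathbb E|q_t|^2\le C\phi^2/\lambda.\tag{11}$$

Define a hybrid experiment that generates $(p,p')$ and draws the last $N$ examples with covariances $\mathcal M_\phi(p'_{i/n})$.

**The hybrid is close to $\mathsf H_0$.** Let $\mathcal A$ be the event that $p$ stays in $\mathcal B_{1/4}$. On $\mathcal A$, for small $\phi$, both $p'$ and $\chi(p)$ stay in $\mathcal B_{1/2}$, and

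$$\|\mathcal M_0(p_t)-\mathcal M_\phi(p'_t)\|\le C|q_t|.$$

These covariances are uniformly well conditioned. Given paths in $\mathcal A$, the Kullback–Leibler divergence between the two laws of the examples is thus at most $C\sum_{i>n-N}|q_{i/n}|^2$. By (11), this bound has expectation at most

$$CN\phi^2/\lambda=C\phi^2N/\sqrt n.\tag{12}$$

**The hybrid is close to $\mathsf H_1$.** We compare the law of $p'$ with that of the parameter path under $\mathsf H_1$. If $t_0=0$, the initial values agree.

Otherwise, subtract $\chi(p^\circ)$ from the values at $t_0$ and divide by $\nu\sqrt{t_0}$. They become $\Gamma+\phi\tilde g(\Gamma)$ and $\Gamma$. Here $\Gamma$ is standard Gaussian, $\tilde g(0)=0$, and $\tilde g$ has the same Lipschitz constant as $g$. For small $\phi$, a change of variables gives their divergence as

$$\mathbb E\Big[\tfrac12|\Gamma+\phi\tilde g(\Gamma)|^2-\tfrac12|\Gamma|^2-\log\det\big(I+\phi\nabla\tilde g(\Gamma)\big)\Big]\le C\phi.$$

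The drift of $p'$ is bounded. Girsanov's theorem, data processing and (11) therefore bound the divergence between the path laws by

$$C\phi+\frac{\lambda^2}{2\nu^2}\int_{t_0}^1\mathbb E|q_t|^2\,dt\le C\phi+C\phi^2N/\sqrt n.\tag{13}$$

The examples are generated from the path in the same way in both experiments, so (13) also bounds the divergence between the joint laws.

**Part (a).** Take $\phi=\kappa_1\epsilon(n,N)$ with $\kappa_1$ small. Apply Pinsker's inequality to (12) and (13), and account for stopping and for the complement of $\mathcal A$. The hybrid law of $p$ and the examples is then within $0.05$ in total variation of $\mathsf H_0$. The hybrid law of $p'$ and the examples is within $0.05$ of $\mathsf H_1$.

The two targets in the hybrid are $\theta=(w_1,0)$ and $\theta'=S_\phi(w'_1,0)$. On $\mathcal A$, their first spurious coordinates differ by at least $\frac12\sin\phi\ge\phi/3$.

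Suppose an estimator had error less than $\phi/6$ with probability greater than $3/4$ under each model. In the hybrid, it would be within $\phi/6$ of each target with probability greater than $0.7$. Since $\mathbb P(\mathcal A)\ge0.99$, these two events and $\mathcal A$ would occur together with positive probability. This contradicts the triangle inequality.

**Part (b).** Use only $\mathsf H_0$, so that $S$ is known. Obtain $p'$ from $p$ by adding

$$\rho\,\big(1-\sqrt n\,(1-t)\big)_+,\qquad\rho=\kappa_2n^{-1/4},$$

to the first weight. The Cameron–Martin divergence between the path laws is $\rho^2\sqrt n/(2\nu^2)$. On $\mathcal A$, the conditional divergence between the examples generated from $p$ and from $p'$ is at most $C(\sqrt n+1)\rho^2$. Both are $O(\kappa_2^2)$, while the targets differ by $\rho$. For small $\kappa_2$, the hybrid argument of part (a) gives error at least $\rho/2$ with probability at least $1/4$. ∎
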